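\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{\textbf{Proportional redistribution: a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mart\'{\i}nez and Moreno-Ternero characterized laissez-faire and proportional redistribution in a model with incomes and needs. We give a short, self-contained proof of their theorem, for any fixed population of at least three agents (without these restrictions the statement fails). The proof reads the rule off a single number: the award of an agent with one unit of income and no need. It uses no representation theorem and no theorem on functional equations. It also does without two of the original requirements, homogeneity and equal treatment of equals.
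\end{abstract}

\section{Introduction}

Every society that taxes and transfers must decide how far the needs of its members should override what they earn. Two answers stand out. Under \textit{laissez-faire}, people keep their earnings. Under \textit{proportional redistribution}, all earnings are pooled and then shared in proportion to needs. \citet{MM2025} showed that a few mild principles leave no third option.

In this paper, we give a direct proof of that result. In the model, each agent has an \textit{income}, of either sign, and a non-negative \textit{need}, and a \textit{rule} divides the total income among the agents. Four axioms are imposed. \textit{Core} bundles homogeneity, equal treatment of equals and continuity. \textit{No advantageous transfer} makes it pointless for a group to reshuffle its incomes and needs. \textit{Stability} says that a second round of redistribution changes nothing. \textit{Dummy} denies any award to an agent with neither income nor need.

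The theorem says that, for a fixed population of at least three agents, only the two rules above meet these axioms. The restrictions on the population are tacit in the original proof, and we show that they cannot be lifted. Of the three parts of core, we use only continuity.

The idea is to ask what an agent with one unit of income and no need receives. If she receives nothing, we subtract the proportional rule from the given rule. If she receives something, we subtract laissez-faire. In both cases the difference is periodic in income, so at given totals it has a largest absolute value. But any non-zero difference could be doubled. Hence there is none.

This paper belongs to the literature that derives proportionality from immunity to manipulation \citep[e.g.,][]{ONeill1982, Moulin1985, Moulin1987}. The closest work, besides \citet{MM2025}, is \citet{Ju2007}, where agents have several characteristics. The first step of our proof is their passage from reallocation-proofness to additivity, which we prove again for the present model. The second step adapts the classical periodicity proof that a locally bounded additive function is linear \citep[e.g.,][]{Young1958}.\footnote{See \citet{Reem2017} for the history of that result.} What we add is the observation that stability itself supplies a period, so the rule can be compared directly with one of the two candidates.

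Section~\ref{model} sets out the model and the axioms. Section~\ref{main} states the theorem and compares the two proofs. Section~\ref{further} examines the role of each hypothesis, and Section~\ref{conclusion} concludes. All proofs are in the Appendix.

\section{The model}\label{model}

We follow \citet{MM2025}. Fix a set of \textbf{agents} $N=\{1,\dots,n\}$. Agent $i$ has an \textbf{income} $y_i\in\mathbb{R}$ and a \textbf{need} $z_i\in\mathbb{R}_+$. The \textbf{totals} are $Y=\sum_{i\in N}y_i$ and $Z=\sum_{i\in N}z_i$. A \textbf{problem} is a pair $(y,z)\in\mathbb{R}^N\times\mathbb{R}^N_+$ with $Z>0$, and $\mathcal{D}^N$ is the set of problems. A \textbf{rule} is a map $R:\mathcal{D}^N\to\mathbb{R}^N$ with $\sum_{i\in N}R_i(y,z)=Y$ at every problem. We call $R_i(y,z)$ the \textbf{award} of agent $i$.

A rule satisfies \textbf{core} if it has the following three properties.
\begin{itemize}
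\item[(i)] \textbf{Homogeneity}. $R(\rho y,\rho z)=\rho R(y,z)$ for all problems $(y,z)$ and all $\rho>0$.
\item[(ii)] \textbf{Equal treatment of equals}. $R_i(y,z)=R_j(y,z)$ whenever $(y_i,z_i)=(y_j,z_j)$.
\item[(iii)] \textbf{Continuity}. $R$ is continuous on $\mathcal{D}^N$.
\end{itemize}

The two rules to be characterized are these.

\medskip
\textbf{Laissez-faire}. $R^L_i(y,z)=y_i$.

\medskip
\textbf{Proportional redistribution}. $R^P_i(y,z)=\dfrac{Y}{Z}\,z_i$.

\medskip
Three more axioms complete the list. The first concerns manipulation by groups.

\medskip
\textbf{No advantageous transfer}. Let $G\subseteq N$, and let $(y,z)$ and $(y',z')$ be problems with $\sum_{i\in G}(y_i,z_i)=\sum_{i\in G}(y'_i,z'_i)$ and $(y_k,z_k)=(y'_k,z'_k)$ for all $k\notin G$. Then
\[
\sum_{i\in G}R_i(y,z)=\sum_{i\in G}R_i(y',z').
\]

The second treats the awards as new incomes and asks that they be left alone \citep[e.g.,][]{MM2022}.

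\medskip
\textbf{Stability}. $R(R(y,z),z)=R(y,z)$ for all problems $(y,z)$.

\medskip
The third concerns agents who neither bring nor require anything.

\medskip
\textbf{Dummy}. $R_i(y,z)=0$ whenever $y_i=z_i=0$.

\section{The main result}\label{main}

The first equivalence below is Theorem~1 of \citet{MM2025}.

\begin{theorem}\label{thm}
Let $n\geq3$. A rule on $\mathcal{D}^N$ satisfies core, no advantageous transfer, stability and dummy if and only if it is $R^L$ or $R^P$. The same equivalence holds with continuity in place of core.
\end{theorem}

\citet{MM2025} reach this result by classifying larger families. They first describe all rules satisfying core and no advantageous transfer in terms of two unknown functions (their Theorem~4). This takes a symmetry argument based on equal treatment of equals, the solution of Jensen's equation in two variables, and a normalization based on homogeneity. They then solve for the restrictions that stability and dummy place on the two functions (their Theorems~2 and~3). The characterization is the intersection of those two subfamilies.

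Our proof has no classification stage and no unknown coefficients to solve for. Dummy makes awards anonymous and additive in one stroke. Stability is invoked at just one problem for each pair of totals. The only facts needed from analysis are the extreme value theorem and the intermediate value theorem.

\section{Further insights}\label{further}

\citet{MM2025} also let a rule be defined on all finite populations at once. No axiom relates one population to another, so the theorem must then be read population by population, as in their proof. Indeed, the rule that uses $R^L$ for populations of even size and $R^P$ for those of odd size satisfies every axiom. For rules on that larger domain, Theorem~\ref{thm} says that the axioms hold on all populations of size at least three exactly when the rule is $R^L$ or $R^P$ on each of them.

The other hypotheses cannot be dropped either.\footnote{The bound $n\geq3$ enters the original argument when a pair of agents is taken to be a proper subset of $N$ (Step~2 of the proof of their Theorem~4). For $n=1$ there is only one rule.}

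\begin{proposition}\label{tight}
The following statements hold:
\begin{itemize}
\item If $n=2$, some rule other than $R^L$ and $R^P$ satisfies core, no advantageous transfer, stability and dummy.
\item If $n\geq3$ and any one of continuity, no advantageous transfer, stability and dummy is dropped, then some rule other than $R^L$ and $R^P$ satisfies the other three, together with homogeneity and equal treatment of equals.
\end{itemize}
\end{proposition}

The argument for Theorem~\ref{thm} also identifies the rules that appear when stability is dropped. The homogeneous case of the next result is Theorem~3 of \citet{MM2025}.

\begin{proposition}\label{nostab}
Let $n\geq3$. A rule $R$ satisfies continuity, no advantageous transfer and dummy if and only if there is a continuous function $p:\mathbb{R}\times\mathbb{R}_{++}\to\mathbb{R}$ such that, at every problem,
\[
R(y,z)=p(Y,Z)\,R^L(y,z)+\bigl[1-p(Y,Z)\bigr]R^P(y,z).
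\]
Such a rule is homogeneous if and only if $p$ depends only on $Y/Z$.
\end{proposition}

\section{Conclusion}\label{conclusion}

In a fixed population of three or more agents, a continuous and stable rule that satisfies no advantageous transfer and dummy faces a single decision: whether an agent without needs loses her income or keeps it. The first choice forces proportional redistribution, and the second forces laissez-faire. Homogeneity and equal treatment of equals follow.

\citet{Ju2007} show that, with at least three agents and a mild boundedness condition, reallocation-proof rules consist of a fixed part and a part proportional to the agents' characteristics. They also use dummy, without symmetry, to remove the fixed part. One could reach Theorem~\ref{thm} by carrying their representation over to this model and substituting it into the stability axiom. That route needs the representation and the theory of Cauchy's equation behind it. The proof below keeps only their first reduction and replaces the rest by one comparison at a maximum.

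\section*{Appendix}

\subsection*{Proof of Theorem \ref{thm}}

We begin with the easy direction. Both $R^L$ and $R^P$ are continuous and homogeneous. At given totals, each pays all agents the same linear function of their own income and need. This gives equal treatment of equals, no advantageous transfer and dummy. Both are stable, because $R^L$ changes nothing and $R^P$ depends on $y$ only through $Y$.

Conversely, let $R$ satisfy continuity, no advantageous transfer, stability and dummy. Fix totals $w=(Y,Z)$ and let $S=\mathbb{R}\times[0,Z]$. A problem with these totals gives each agent $i$ a pair $(y_i,z_i)\in S$, and the pairs add up to $w$. Note that $u\in S$ implies $w-u\in S$. Call $h:S\to\mathbb{R}$ \emph{additive} if $h(u+v)=h(u)+h(v)$ whenever $u,v,u+v\in S$.

\medskip
\textbf{Step 1}. \emph{There is a continuous additive $f:S\to\mathbb{R}$, with $f(w)=Y$, such that $R_i(y,z)=f(y_i,z_i)$ for all $i$ and all problems with totals $w$.}

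By \emph{no advantageous transfer} for $N\setminus\{i\}$, the joint award of that group depends only on $i$'s pair $u\in S$. So does the remainder, which is $i$'s award. Call it $f_i(u)$. It is continuous in $u$ (give $w-u$ to one other agent and $0$ to the rest), and $f_i(0)=0$ by \emph{dummy}.

Let $i\neq j$ and $u,v,u+v\in S$. Give $u$ to $i$, $v$ to $j$, $w-u-v$ to a third agent, and $0$ to the rest. If $j$ hands her pair to $i$, \emph{no advantageous transfer} yields
\[
f_i(u)+f_j(v)=f_i(u+v)+f_j(0)=f_i(u+v).
\]
Taking $u=0$ shows that all the $f_i$ are one function $f$, and the display then says that $f$ is additive. An agent who holds $w$ faces only dummies, so $f(w)=Y$.

\medskip
\textbf{Step 2}. \emph{If a continuous additive $h:S\to\mathbb{R}$ vanishes at $w$ and at some $(q,0)$ with $q\neq0$, then $h\equiv0$.}

As $h(t+q,s)=h(t,s)$, the function $h$ takes all its values on the compact set $[0,|q|]\times[0,Z]$. So $|h|$ attains a maximum $M$ over $S$, say at $u=(t,s)$. Since $h(w-u)=-h(u)$, we may replace $u$ by $w-u$ if necessary and assume $s\leq Z/2$. Then $2u\in S$ and $M\geq|h(2u)|=2M$. Hence $M=0$.

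\medskip
\textbf{Step 3}. \emph{$R=R^P$ or $R=R^L$.}

Let $p=f(1,0)$, that is,
\begin{equation}\label{test}
p=R_1\bigl((1,Y-1,0,\dots,0),(0,Z,0,\dots,0)\bigr).
\end{equation}
\begin{itemize}
\item If $p=0$, then $h(t,s)=f(t,s)-\frac{Y}{Z}s$ vanishes at $w$ and at $(1,0)$. By Step~2, $R=R^P$ on all problems with totals $w$.
\item If $p\neq0$, apply \emph{stability} to the problem in \eqref{test}. After redistribution the totals are still $w$ and agent~1 holds $(p,0)$, so $f(p,0)=p$. Thus $h(t,s)=f(t,s)-t$ vanishes at $w$ and at $(p,0)$. By Step~2, $R=R^L$ on all problems with totals $w$. In particular, $p=1$.
\end{itemize}
Now let $w$ vary. By \eqref{test}, $p$ is a continuous function of $w$ on the convex set $\mathbb{R}\times\mathbb{R}_{++}$, and it takes only the values $0$ and $1$. It is therefore constant, so the same case occurs for all totals. \qed

\subsection*{Proof of Proposition \ref{tight}}

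Consider the rule $Q_i(y,z)=Yz_i^2/\sum_{j\in N}z_j^2$. It satisfies core and dummy, and it is stable because it depends on $y$ only through $Y$. At $y=(5,0,\dots,0)$ and $z=(1,2,0,\dots,0)$, agent~1 receives $1$ under $Q$, $5$ under $R^L$ and $5/3$ under $R^P$. If $n=2$, every rule satisfies no advantageous transfer: a single agent has nothing to reallocate, and $N$ always receives $Y$. This proves the first statement.

For the second, use $Q$ when no advantageous transfer is dropped, $\frac12(R^L+R^P)$ when stability is dropped, and the rule giving $Y/n$ to everyone when dummy is dropped. When continuity is dropped, use $R^L$ if $Y\geq0$ and $R^P$ if $Y<0$. This last rule inherits the other axioms from $R^L$ and $R^P$, since none of those axioms compares problems in which $Y$ has different signs. Each of the four rules differs from both $R^L$ and $R^P$. \qed

\subsection*{Proof of Proposition \ref{nostab}}

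A rule of the stated form is continuous, and at given totals it pays all agents the same linear function of their own pair. So it satisfies the three axioms.

Conversely, Steps~1 and~2 above did not use stability. Define the continuous function $p$ by \eqref{test}. At given totals $w$, the function
\[
h(t,s)=f(t,s)-p\,t-(1-p)\frac{Y}{Z}\,s
\]
vanishes at $w$ and at $(1,0)$. Step~2 gives $h\equiv0$, which is the stated formula.

Finally, if the problem in \eqref{test} is scaled by $\rho>0$, agent~1 receives $\rho\,p(\rho Y,\rho Z)$. Homogeneity thus forces $p(\rho Y,\rho Z)=p(Y,Z)$, and this identity in turn makes the formula homogeneous. \qed

\begin{thebibliography}{99}

\bibitem[Ju et~al.(2007)]{Ju2007}
Ju, B.-G., Miyagawa, E., Sakai, T. (2007). Non-manipulable division rules in claim problems and generalizations. \textit{Journal of Economic Theory} 132, 1--26.

\bibitem[Mart\'{\i}nez and Moreno-Ternero(2022)]{MM2022}
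Mart\'{\i}nez, R., Moreno-Ternero, J.~D. (2022). Laissez-faire or full redistribution? \textit{Economics Letters} 218, 110756.

\bibitem[Mart\'{\i}nez and Moreno-Ternero(2025)]{MM2025}
Mart\'{\i}nez, R., Moreno-Ternero, J.~D. (2025). Proportional redistribution. arXiv:2511.23374.

\bibitem[Moulin(1985)]{Moulin1985}
Moulin, H. (1985). Egalitarianism and utilitarianism in quasi-linear bargaining. \textit{Econometrica} 53, 49--67.

\bibitem[Moulin(1987)]{Moulin1987}
Moulin, H. (1987). Equal or proportional division of a surplus, and other methods. \textit{International Journal of Game Theory} 16, 161--186.

\bibitem[O'Neill(1982)]{ONeill1982}
O'Neill, B. (1982). A problem of rights arbitration from the Talmud. \textit{Mathematical Social Sciences} 2, 345--371.

\bibitem[Reem(2017)]{Reem2017}
Reem, D. (2017). Remarks on the Cauchy functional equation and variations of it. \textit{Aequationes Mathematicae} 91, 237--264.

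\bibitem[Young(1958)]{Young1958}
Young, G.~S. (1958). The linear functional equation. \textit{American Mathematical Monthly} 65, 37--38.

\end{thebibliography}

\end{document}
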